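# A universal bound on peak detection power for paraboloidal signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the power of peak detection can be when the only known features of the Gaussian noise are its variance and the covariance of its gradient. Normalize these to 1 and the identity. Let the signal be a rotationally symmetric concave paraboloid with curvature $a>0$, and let the threshold exceed its height by $v\in\mathbb R$. We prove that for every stationary noise on $\mathbb R^N$, the power is at most an explicit function of $(v,a)$, provided $a(a+2v)\ge q_N$. Here $q_2=2$, $q_3=7/2$ and $q_N\le 2N$. In 2D the bound is $1-\Phi(v)+\phi(v)/a$. For smooth noise the bound equals the expected Euler characteristic of the excursion set, which is thus an upper bound at explicit finite thresholds in every dimension. For smooth noise on the whole space, its error is $O(e^{-ca^2})$ as $a\to\infty$. Some restriction on $(v,a)$ is necessary when $N\ge3$.

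We also show that subtracting an independent $\chi^2_N/(2a)$ variable from the highest observed value gives a finite-sample lower confidence bound for the signal height, for every $a>0$. In 2D, when $a(a+2v)\ge8$, the Euler characteristic bound extends to smooth convex domains and nonstationary noise. The proofs rest on a hyperbolic differential inequality satisfied by the power function.

**Keywords:** Power calculations, peak detection, Gaussian random field, Euler characteristic, Slepian's inequality, wave equation.

## 1 Introduction

In imaging studies, a signal is often declared present when the observed field has a local maximum above a threshold $u$. If $M_u$ counts these maxima, the power of the procedure is $\mathbb P[M_u\ge1]$. Zhao, Cheng and Schwartzman (2023) bound the power by $\mathbb E[M_u]$ and evaluate this expectation for isotropic Gaussian noise and a paraboloidal signal.

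Besides the domain and the threshold, their formula involves three parameters: the signal height $\theta_0$, the ratio $\eta$ of the signal curvature to the variance of the noise gradient, and a parameter $\kappa$ that depends on the second derivatives of the noise. The first two are determined by the anticipated signal and the usual measure of image smoothness. The third is sensitive to fine-scale noise, which can create many local maxima while barely changing the height of the field. In fact, $\mathbb E[M_u]\to\infty$ as $\kappa\to0$ with the other parameters fixed. This suggests a question:

> How much power can a peak with given $\theta_0$ and $\eta$ have, whatever the rest of the noise covariance may be?

A natural candidate is the expected Euler characteristic of the excursion set above $u$, since it does not depend on $\kappa$. In 1D the Euler characteristic counts intervals, so its expectation bounds the power. This is the classical Rice bound. In higher dimensions the Euler characteristic of a nonempty set can be zero or negative, and the argument breaks down.

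Earlier results in higher dimensions are of two kinds. The first kind is asymptotic. Taylor, Takemura and Adler (2005) for centered fields, and Cheng (2016) for non-centered fields, show that the Euler characteristic approximation has a super-exponentially small error as $u\to\infty$ for a fixed covariance. Green and Taylor (2025) obtain second-order approximations to the peak height distribution as the signal curvature grows. The second kind holds at finite thresholds, but involves second derivatives of the noise. It includes the direct method of Azaïs and Wschebor (2008), the record method of Mercadier (2006) and Azaïs and Pham (2014), and the bounds of Azaïs, Dalmao and De Castro (2026) for a particular spherical field. The extensions of the formulas for $\mathbb E[M_u]$ by Cheng (2023) and Cheng, Yu and Cao (2026) are also of this kind. We know of no earlier result showing, in dimension two or more, that the expected Euler characteristic itself is an upper bound beyond an explicit threshold that is uniform over the noise covariance.

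In this article we prove such a result for paraboloidal signals. Write $a=-\eta$ and $v=u-\theta_0$, and use coordinates in which the noise gradient has identity covariance. For every stationary unit-variance Gaussian noise in 2D and every rotationally symmetric concave paraboloid,

$$
\text{Power}\ \le\ \Phi(\theta_0-u)+\frac{\phi(\theta_0-u)}{|\eta|}\qquad\text{whenever } a(a+2v)\ge2 .
$$

There is a similar formula in every dimension.

The method is to study the power as a function of the paraboloid. The calculation behind the inequality of Slepian (1962) shows that this function satisfies a hyperbolic differential inequality, and the expected Euler characteristic satisfies the corresponding equation. The two agree for infinitely sharp signals and for infinitely high thresholds. A minimum principle, in the tradition of Agmon, Nirenberg and Protter (1953), then orders them. The approach was suggested by the Wills functional (Vitale, 1996) and its comparison inequality (Mourtada, 2023), which concern exponential moments of Gaussian suprema rather than tail probabilities.

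Section 2 gives the setup and proves the bounds. Section 3 identifies them with expected Euler characteristics, quantifies their accuracy, and shows that the restriction on $(v,a)$ cannot be removed when $N\ge3$. Section 4 discusses applications and limitations.

## 2 Power bound

### 2.1 Setup

Let $X(s)=Z(s)+\theta(s)$, $s\in D\subset\mathbb R^N$, where $Z$ is a centered Gaussian field with continuous paths and

$$
\theta(s)=\theta_0-\frac a2\|s-s_0\|^2,\qquad a>0 .
$$

Throughout, $v=u-\theta_0$. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, $\bar\Phi=1-\Phi$, and $\phi_N$ for the standard Gaussian density on $\mathbb R^N$. The vector $\xi$ has density $\phi_N$ and is independent of $Z$. Each result specifies which of the following assumptions it uses.

**Assumption 1.** $\operatorname{Var}Z(s)=1$ and $\mathbb E(Z(s)-Z(s'))^2\le\|s-s'\|^2$ for all $s,s'$.

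**Assumption 2.** $Z$ is defined on all of $\mathbb R^N$ and is stationary.

**Assumption 3.** $Z\in C^3$ almost surely, $\operatorname{Var}Z(s)=1$ and $\operatorname{Var}\nabla Z(s)=I_N$.

Assumptions 2 and 3 imply Assumption 1. For smooth isotropic unit-variance noise, Assumption 3 only fixes the unit of length, and then $a=-\eta$ in the notation of Zhao, Cheng and Schwartzman (2023).

### 2.2 Peak detection

Let $M_u$ be the number of local maxima of $X$ in $D$ with height above $u$. Under Assumption 2, define

$$
U(v,a)=\mathbb P\Big[\sup_{s\in\mathbb R^N}\big(Z(s)-a\|s\|^2/2\big)>v\Big].
$$

Then $\mathbb P[M_u\ge1]\le U(v,a)$ for every domain $D$.

We say that a function of $(v,a)$ *vanishes at infinity* if, for each $a_0>0$, it tends to 0 as $\max(a,v)\to\infty$ within $\{a\ge a_0\}$. If the function has further arguments, the convergence must be uniform in them.

**Lemma 1.** *Under Assumption 1, let $s^*\in D$ and $R=\sup_{s\in D}\{Z(s)-Z(s^*)-a\|s-s^*\|^2/2\}$. Then $R\ge0$ and $\mathbb E[R]\le N/(2a)$. Consequently, for all $x\in\mathbb R$ and $\epsilon>0$,*

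$$
\bar\Phi(x)\le\mathbb P[Z(s^*)+R>x]\le\bar\Phi(x-\epsilon)+\frac{N}{2a\epsilon}. \tag{1}
$$

*Proof.* By the Sudakov–Fernique inequality for processes with equal means (Adler and Taylor, 2007, Theorem 2.2.3), replacing $Z(s)-Z(s^*)$ by $\xi\cdot(s-s^*)$ does not decrease the expected maximum over a finite set. After this replacement the supremum is at most $\|\xi\|^2/(2a)$. Monotone convergence gives the bound on $\mathbb E[R]$, and Markov's inequality gives (1). ∎

Under Assumptions 1 and 2, taking $\epsilon=a^{-1/2}$ for large $a$ and $\epsilon=v/2$ for large $v$ shows that $U-\bar\Phi(v)$ vanishes at infinity. Applying the lemma with $a/2$ shows that $X(s)\to-\infty$ as $\|s\|\to\infty$. So the supremum is attained, and $U$ is exactly the power when $D=\mathbb R^N$.

We now define the bound. Let $\mathrm{He}_i$ be the probabilists' Hermite polynomials, and set

$$
\begin{aligned}
P_{2j}(v,a)&=\Big(1-\frac1a\partial_v\Big)^j\bar\Phi(v)=\bar\Phi(v)+\phi(v)\sum_{i=1}^j\binom ji\frac{\mathrm{He}_{i-1}(v)}{a^i},\\
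P_{2j-1}(v,a)&=\mathbb E\Big[P_{2j}\Big(v+\frac{\chi_1^2}{2a},\,a\Big)\Big].
\end{aligned}\tag{2}
$$

In particular, with $Y=v+\chi_1^2/(2a)$,

$$
P_2=\bar\Phi(v)+\frac{\phi(v)}a,\qquad P_3=\mathbb E\Big[\bar\Phi(Y)+\Big(\frac2a+\frac Y{a^2}\Big)\phi(Y)\Big].
$$

It is clear from (2) that $P_N-\bar\Phi(v)$ vanishes at infinity. For integers $n\ge0$, define

$$
L_n=\partial_v^2-2\partial_a\partial_v+\Big(v-\frac na\Big)\partial_v+a\partial_a .
$$

**Lemma 2.** *For $t>0$,*

$$
\int_{\mathbb R}te^{tv}P_N(v,a)\,dv=e^{t^2/2}\Big(1+\frac ta\Big)^{N/2}. \tag{3}
$$

*Moreover, $L_NP_N=0$.*

*Proof.* The transform $f\mapsto\int te^{tv}f\,dv$ sends $\bar\Phi$ to $e^{t^2/2}$. It turns $\partial_v$ into $-t$ and $v\partial_v$ into $-t\partial_t$. It turns the averaging in the second line of (2) into multiplication by $(1+t/a)^{-1/2}$. This proves (3).

Call the right side of (3) $K$. The transform of $L_NP_N$ is

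$$
\Big[t^2+\frac{Nt}a+(2t+a)\partial_a-t\partial_t\Big]K
=\Big[\frac{Nt}a-\frac{Nt(2t+a)}{2a(a+t)}-\frac{Nt}{2(a+t)}\Big]K=0 .
$$

The claim follows from uniqueness of the Laplace transform. ∎

### 2.3 A differential inequality for the power

Parametrize all concave paraboloids by

$$
m(s)=\theta(s)-u=c+b\cdot s-\frac a2\|s\|^2,\qquad\text{so that}\qquad v=-c-\frac{\|b\|^2}{2a}.
$$

For $a>0$, put

$$
W(c,b,a)=\mathbb P\Big[\sup_D\,(Z+m)>0\Big].
$$

It is convenient to perturb the noise. Let $\xi_0$ be a standard Gaussian variable and let $Z'$ have covariance $e^{-\|s-s'\|^2/2}$, with $Z,\xi_0,Z'$ independent. For $0<\delta<1/2$, call

$$
Z_\delta=\sqrt{1-2\delta}\,Z+\sqrt\delta\,\xi_0+\sqrt\delta\,Z'
$$

a *regularized* field. It inherits each of Assumptions 1 and 2 from $Z$. Because of $Z'$, its finite-dimensional distributions are nondegenerate. Its function $W$ is continuous, because the supremum is a finite convex function of $(c,b,a)$ and, thanks to $\xi_0$, has no atoms.

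We have $\liminf_{\delta\to0}\sup(Z_\delta+m)\ge\sup(Z+m)$. By Fatou's lemma, it therefore suffices to prove Theorems 1–3 below for regularized fields.

**Proposition 1.** *Let $Z$ be a regularized field satisfying Assumption 1 on any nonempty $D\subset\mathbb R^N$. Then, in the sense of distributions on $\{a>0\}$,*

$$
\mathcal LW\ge0,\qquad \mathcal L=\partial_c^2+2\partial_a\partial_c+\Delta_b+c\,\partial_c+b\cdot\nabla_b+a\,\partial_a . \tag{4}
$$

*If Assumption 2 also holds, then $L_NU\ge0$ in the sense of distributions.*

*Proof.* Take distinct points $s_1,\dots,s_l\in D$. Let $C$ be the covariance matrix of $(Z(s_i))$, and let

$$
F(m_1,\dots,m_l)=\mathbb P\big[\max_i\,(Z(s_i)+m_i)>0\big].
$$

The function $1-F$ is the integral of the $N(0,C)$ density over $\prod_i[m_i,\infty)$. Hence $F$ is smooth and $\partial_i\partial_jF\le0$ for $i\ne j$.

The corresponding probability for the field $\sigma Z$ is $F(m/\sigma)$. It solves the heat equation $\partial_{\sigma^2}=\frac12\sum C_{ij}\partial_i\partial_j$. At $\sigma=1$ this reads

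$$
\sum_{i,j}C_{ij}\,\partial_i\partial_jF+\sum_im_i\,\partial_iF=0 .
$$

By Assumption 1, $C_{ij}\ge1-\|s_i-s_j\|^2/2$, with equality when $i=j$. Therefore

$$
\sum_{i,j}\Big(1-\frac{\|s_i\|^2}2-\frac{\|s_j\|^2}2+s_i\cdot s_j\Big)\partial_i\partial_jF+\sum_im_i\,\partial_iF\ge0. \tag{5}
$$

Substitute $m_i=m(s_i)$. Then $\partial_c=\sum\partial_i$, $\nabla_b=\sum s_i\partial_i$ and $\partial_a=-\frac12\sum\|s_i\|^2\partial_i$. So (5) is exactly (4) for the domain $\{s_1,\dots,s_l\}$.

Let these finite sets increase to a dense subset of $D$. The probabilities increase to $W$, and a distributional inequality is preserved under bounded pointwise convergence. This proves (4).

Under Assumption 2, take $D=\mathbb R^N$. Stationarity gives $W(c,b,a)=U(v,a)$. In the smooth coordinates $(v,b,a)$,

$$
\partial_c^2W=U_{vv},\qquad 2\partial_a\partial_cW=-2U_{av}-\frac{\|b\|^2}{a^2}U_{vv},\qquad \Delta_bW=\frac{\|b\|^2}{a^2}U_{vv}-\frac NaU_v .
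$$

Since $v$ is homogeneous of degree one in $(c,b,a)$, the first-order part of $\mathcal L$ gives $vU_v+aU_a$. Adding these terms gives $\mathcal LW=L_NU$. ∎

### 2.4 A minimum principle

The operator $L_n$ is hyperbolic, so a minimum principle is not automatic. We prove one in an explicit region. Define

$$
q_0=0,\quad q_1=1,\quad q_2=2,\quad q_3=\tfrac72,\quad q_4=5,\qquad q_n=2n\quad(n\ge5).
$$

**Lemma 3.** *Let $r_0>0$ and $r_0^2\ge q_n$. There is a smooth function $h>0$ on $[r_0,\infty)$ such that $h'\ge0$ and*

$$
h'\le\frac{r_0}2h,\qquad h''-rh'+\frac n2h\le0. \tag{6}
$$

*One of the two inequalities in (6) is strict for all $r>r_0$.*

*Proof.* Put $\mu=n/2$.

For $n\le2$, take $h=r^\mu$. Then $h''-rh'+\mu h=\mu(\mu-1)r^{\mu-2}\le0$, and $h'/h=\mu/r<r_0/2$ for $r>r_0$.

For $n=3,4$, take $h=(r^2-\mu+1)^{\mu/2}$. Then

$$
\frac{h''-rh'+\mu h}{h}=-\frac{\mu(\mu-1)(2-\mu)}{(r^2-\mu+1)^2}\le0 .
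$$

The ratio $h'/h=\mu r/(r^2-\mu+1)$ is strictly decreasing. At $r_0$ it is at most $r_0/2$, because $r_0^2\ge3\mu-1=q_n$.

For $n\ge5$, take $h=e^{r_0r/2}$. For $r>r_0$,

$$
\frac{h''-rh'+\mu h}h=\frac{r_0^2}4-\frac{rr_0}2+\mu<\mu-\frac{r_0^2}4\le0 .\qquad∎
$$

**Proposition 2.** *Let $E(v,a)$ be continuous on $\mathbb R\times(0,\infty)$ and vanish at infinity. If $L_nE\le0$ in the sense of distributions, then $E(v,a)\ge0$ whenever $a(a+2v)\ge q_n$.*

*Proof.* In the coordinates $\alpha=a$, $\zeta=a+2v$,

$$
L_n=-4\partial_\alpha\partial_\zeta+\Big(\zeta-\frac{2n}\alpha\Big)\partial_\zeta+\alpha\partial_\alpha .
$$

Direct differentiation gives

$$
L_n\big(\alpha^{-n/2}e^{\alpha\zeta/4}w\big)=-4\alpha^{-n/2}e^{\alpha\zeta/4}\,(w_{\alpha\zeta}-Vw),\qquad V=\frac{\alpha\zeta}{16}-\frac{n+2}8. \tag{7}
$$

Suppose that $E<0$ at a point $(\alpha_*,\zeta_*)$ with $\alpha_*\zeta_*\ge q_n$. By continuity we may assume $\zeta_*>0$. Since $\alpha+\zeta=2(a+v)$, the function $E$ tends to 0 at infinity in the quadrant $\{\alpha\ge\alpha_*,\ \zeta\ge\zeta_*\}$. Its minimum over that quadrant is therefore attained on a compact set. Choose a minimizer $p=(\alpha_0,\zeta_0)$ with $\alpha_0+\zeta_0$ as large as possible, and let

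$$
Q=\{\alpha\ge\alpha_0,\ \zeta\ge\zeta_0\},\qquad w=\alpha^{n/2}e^{-\alpha\zeta/4}\,(E-E(p)).
$$

Then $w(p)=0$ and $w>0$ on $Q\setminus\{p\}$. On $Q$, the function $w$ decays exponentially in $\alpha+\zeta$. Since $L_n$ annihilates constants, (7) gives $w_{\alpha\zeta}\ge Vw$ in the sense of distributions.

Let $r_0=\sqrt{\alpha_0\zeta_0}$, take $h$ from Lemma 3, and define on $Q$

$$
r=\frac{r_0}2\Big(\frac\alpha{\alpha_0}+\frac\zeta{\zeta_0}\Big),\qquad \psi=e^{-\alpha\zeta/4}h(r).
$$

Since $r_\alpha r_\zeta=1/4$ and $\alpha r_\alpha+\zeta r_\zeta=r$, we have

$$
V\psi-\psi_{\alpha\zeta}=-\frac14e^{-\alpha\zeta/4}\Big(h''-rh'+\frac n2h\Big)\ge0. \tag{8}
$$

On the edges $\zeta=\zeta_0$ and $\alpha=\alpha_0$, respectively,

$$
\psi_\alpha=\frac{r_0}{2\alpha_0}e^{-\alpha\zeta/4}\Big(h'-\frac{r_0}2h\Big)\le0,\qquad
\psi_\zeta=\frac{r_0}{2\zeta_0}e^{-\alpha\zeta/4}\Big(h'-\frac{r_0}2h\Big)\le0. \tag{9}
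$$

On $Q$ we have $\alpha\zeta\ge2r_0r-r_0^2$ and $h(r)\le h(r_0)e^{r_0(r-r_0)/2}$. Hence $\psi$ is bounded and its first derivatives grow at most linearly.

Now integrate the identity

$$
\psi w_{\alpha\zeta}-\psi_{\alpha\zeta}w=(\psi w)_{\alpha\zeta}-(\psi_\alpha w)_\zeta-(\psi_\zeta w)_\alpha
$$

over a rectangle with lower corner $p$, with $w$ replaced by a mollification. Bound $w_{\alpha\zeta}$ from below by the mollification of $Vw$. The resulting inequality contains no derivatives of $w$, so the mollification can be removed. As the rectangle increases to $Q$, the terms on its far sides tend to 0, and we obtain

$$
(\psi w)(p)\ge\iint_Q(V\psi-\psi_{\alpha\zeta})\,w-\int_{\alpha_0}^\infty(\psi_\alpha w)(\alpha,\zeta_0)\,d\alpha-\int_{\zeta_0}^\infty(\psi_\zeta w)(\alpha_0,\zeta)\,d\zeta .
$$

The left side is 0. By (8), (9) and the strictness in Lemma 3, the right side is positive. This is a contradiction. ∎

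### 2.5 Stationary noise

Our main result needs neither isotropy nor second derivatives of the noise.

**Theorem 1.** *Under Assumptions 1 and 2, for every domain $D\subset\mathbb R^N$,*

$$
\mathbb P[M_u\ge1]\le\mathbb P\Big[\sup_{\mathbb R^N}X>u\Big]\le P_N(v,a)\qquad\text{whenever } a(a+2v)\ge q_N .
$$

*Proof.* We may assume that $Z$ is regularized. Then $E=P_N-U$ is continuous, and it vanishes at infinity by Section 2.2. Lemma 2 and Proposition 1 give $L_NE\le0$. Apply Proposition 2 with $n=N$. ∎

### 2.6 Chi-square correction

For small $a$, Theorem 1 requires a high threshold. However, the factor $(1+t/a)^{N/2}$ in (3) is the reciprocal of the Laplace transform of $\chi^2_N/(2a)$. Cancelling it gives a result that covers all $v\ge0$ for every curvature.

**Theorem 2.** *Under Assumptions 1 and 2, let $\chi^2_N$ be a chi-square variable independent of $Z$. For every $a>0$ and $v\ge-a/2$,*

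$$
\mathbb P\Big[\sup_{\mathbb R^N}X-\frac{\chi_N^2}{2a}>\theta_0+v\Big]\le\bar\Phi(v). \tag{10}
$$

*Proof.* Assume that $Z$ is regularized, and put $U^y(v,a)=U(v+y/a,a)$. The left side of (10) is $\widetilde U=\int_0^\infty U^y\gamma(y)\,dy$, where $\gamma(y)\propto y^{N/2-1}e^{-y}$ is the density of $\chi^2_N/2$. By the chain rule,

$$
L_0U^y=(L_NU)^y+2y\,\partial_y^2U^y+(N-2y)\,\partial_yU^y .
$$

Let $\varphi(v,a)\ge0$ be a test function, and set

$$
g(y)=\iint\varphi\,U^y\,dv\,da=\iint\varphi(v-y/a,a)\,U(v,a)\,dv\,da .
$$

This function is smooth with bounded derivatives. Proposition 1 gives

$$
\langle L_0\widetilde U,\varphi\rangle\ge\int_0^\infty\big[2yg''+(N-2y)g'\big]\gamma\,dy=\int_0^\infty(2y\gamma g')'\,dy=0 .
$$

Since $L_0\bar\Phi=0$, the continuous function $E=\bar\Phi(v)-\widetilde U$ satisfies $L_0E\le0$. It vanishes at infinity because

$$
\mathbb E\big[\bar\Phi\big(v+\chi^2_N/(2a)\big)\big]\le\widetilde U\le U .
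$$

Apply Proposition 2 with $n=0$. ∎

### 2.7 Bounded domain in 2D

In 2D we can take the domain into account and dispense with stationarity. Let $D$ be a compact convex set bounded by a smooth curve, with outward unit normal $\nu$, curvature $k\ge0$ and arc length $\ell$. Writing $x=u-\theta(s)$, define

$$
\begin{aligned}
P_D={}&\int_D\phi_2(\nabla\theta)\big[a^2\bar\Phi(x)+(2a+x)\phi(x)\big]\,ds\\
&+\int_{\partial D}\int_0^\infty\phi_2(\lambda\nu-\nabla\theta)\big[(a+\lambda k)\bar\Phi(x)+\phi(x)\big]\,d\lambda\,d\ell .
\end{aligned}\tag{11}
$$

We regard $P_D$ as a function of $(c,b,a)$.

**Lemma 4.** *We have $\mathcal LP_D=0$. Under Assumption 1 on $D$, the difference $P_D-W$ vanishes at infinity.*

*Proof.* Let $m_0=m-c$ and $\widehat P(t,b,a)=\int te^{-tc}P_D\,dc$ for $t>0$. The rules in the proof of Lemma 2 give

$$
e^{-t^2/2}\widehat P=\int_De^{tm_0}\phi_2(\nabla m_0)(a+t)^2\,ds+\int_{\partial D}\int_0^\infty e^{tm_0}\phi_2(\lambda\nu-\nabla m_0)(a+t+\lambda k)\,d\lambda\,d\ell .
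$$

Let $G(\beta,a)=\max_{s\in D}\{\beta\cdot s-a\|s\|^2/2\}$. This function is $C^1$, Lipschitz and homogeneous of degree one on $\{a>0\}$.

Substitute $\beta=(a+t)s$ in the first integral and $\beta=(a+t)s+\lambda\nu$ in the second. By convexity, these maps together cover $\mathbb R^2$ once, up to a null set. Their Jacobians are $(a+t)^2$ and $a+t+\lambda k$. In both cases $s$ is the maximizer in $G(\beta,a+t)$. Expanding the squares, with $\lambda=0$ in the interior, gives

$$
tG(\beta,a+t)-\tfrac12\|\beta-b\|^2=tm_0(s)-\tfrac12\|\lambda\nu-\nabla m_0(s)\|^2 .
$$

Hence $\widehat P=e^{t^2/2}\,\mathbb E\exp\{tG(b+\xi,a+t)\}$. By homogeneity,

$$
e^{\sigma^2t^2/2}\,\mathbb E\exp\{tG(b+\sigma\xi,\,a+\sigma^2t)\}=\widehat P(\sigma t,\,b/\sigma,\,a/\sigma).
$$

Differentiating in $\sigma^2$ at $\sigma=1$ yields

$$
(t^2+2t\partial_a+\Delta_b)\widehat P=(t\partial_t-b\cdot\nabla_b-a\partial_a)\widehat P .
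$$

The transform turns $\partial_c$ into $t$ and $c\partial_c$ into $-t\partial_t$, so this identity says that $\mathcal LP_D=0$.

For the second claim, let $s^*$ and $\hat s$ maximize $m(s)$ and $m(s)+\xi\cdot s$ over $D$. The substitution above at $t=0$ shows that the coefficients of $\bar\Phi(x)$ in (11) form the law of $\hat s$. With $\hat x=-m(\hat s)$, it follows that

$$
\big|P_D-\mathbb E\bar\Phi(\hat x)\big|\le\mathbb E\Big[\Big(\frac2a+\frac{|\hat x|}{a^2}\Big)\phi(\hat x)\Big].
$$

The points $s^*$ and $\hat s$ are the projections of $b/a$ and $(b+\xi)/a$ onto $D$, so $\|\hat s-s^*\|\le\|\xi\|/a$. With $x^*=-m(s^*)$, we get

$$
v\le x^*\le\hat x\le x^*+\xi\cdot(\hat s-s^*)\le x^*+\|\xi\|^2/a .
$$

Thus $P_D-\bar\Phi(x^*)$ vanishes at infinity.

Finally, $m(s)\le m(s^*)-a\|s-s^*\|^2/2$ on $D$. Hence $\bar\Phi(x^*)\le W\le\mathbb P[Z(s^*)+R>x^*]$, and $W-\bar\Phi(x^*)$ vanishes at infinity by (1). ∎

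**Theorem 3.** *Let $D\subset\mathbb R^2$ be a compact convex set bounded by a smooth curve, and let $Z$ satisfy Assumption 1 on $D$. For every center $s_0\in\mathbb R^2$,*

$$
\mathbb P[M_u\ge1]\le\mathbb P\Big[\sup_DX>u\Big]\le P_D\qquad\text{whenever } a(a+2v)\ge8 .
$$

*Proof.* Assume that $Z$ is regularized. By Proposition 1 and Lemma 4, $E=P_D-W$ is continuous, vanishes at infinity, and satisfies $\mathcal LE\le0$.

Use the coordinates $y=(y_0,\mathbf y)\in\mathbb R\times\mathbb R^3$, where $y_0=a-c$ and $\mathbf y=(c,b)$. Then

$$
\mathcal L=-\Box+y\cdot\nabla_y,\qquad \Box=\partial_{y_0}^2-\Delta_{\mathbf y},\qquad \tau(y):=y_0^2-\|\mathbf y\|^2=a(a+2v).
$$

Direct differentiation gives

$$
\mathcal L(e^{\tau/4}w)=-e^{\tau/4}\Big(\Box w-\frac{\tau-8}4\,w\Big). \tag{12}
$$

Let $\mathcal C=\{z:z_0\ge\|\mathbf z\|\}$. If $a>0$ and $\tau>0$ at a point $y$, then $y_0>\|\mathbf y\|$. For $z\in\mathcal C$, the value of $a$ at $y+z$ is at least its value at $y$, and

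$$
\tau(y+z)\ge\tau(y)+2(y_0-\|\mathbf y\|)z_0. \tag{13}
$$

Since $\tau\le3\max(a,v)^2$, it follows that $E$ tends to 0 at infinity in $y+\mathcal C$.

Suppose that $E(y)<0$ and $\tau(y)\ge8$. Choose a minimizer $p$ of $E$ on $y+\mathcal C$ with the largest coordinate $p_0$, and set $w=e^{-\tau/4}(E-E(p))$. Then $w(p)=0$, while $w>0$ and $\tau>8$ on the rest of $p+\mathcal C$. By (12), $\Box w\ge(\tau-8)w/4$ in the sense of distributions. By (13), applied at a point slightly below $p$, the function $w$ decays exponentially on a fixed-width neighborhood of $p+\mathcal C$.

Kirchhoff's formula states that

$$
f(p)=\frac1{4\pi}\int_{\mathbb R^3}\frac{(\Box f)\big(p+(\|\mathbf z\|,\mathbf z)\big)}{\|\mathbf z\|}\,d\mathbf z
$$

for smooth compactly supported $f$. By a cutoff, it also holds when $f$ and its derivatives decay exponentially in $p+\mathcal C$. Apply it to mollifications of $w$ and pass to the limit by dominated convergence. This gives

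$$
0=w(p)\ge\frac1{16\pi}\int_{\mathbb R^3}\frac{\big((\tau-8)w\big)\big(p+(\|\mathbf z\|,\mathbf z)\big)}{\|\mathbf z\|}\,d\mathbf z>0,
$$

a contradiction. ∎

## 3 Explicit formulas and accuracy

### 3.1 Expected Euler characteristic

Let $A_u=\{s\in\mathbb R^N:X(s)\ge u\}$, and let $\chi(\cdot)$ denote the Euler characteristic. Cheng (2016) gives integral formulas for its expectation on rectangles with a general mean. For a paraboloid, the same Kac–Rice calculation yields our bounds.

**Proposition 3.** *Under Assumptions 2 and 3, $\mathbb E[\chi(A_u)]=P_N(v,a)$. For $D$ as in Theorem 3, $\mathbb E[\chi(A_u\cap D)]=P_D$.*

*Proof.* The critical points of $X$ are almost surely nondegenerate (Azaïs and Wschebor, 2009, Proposition 6.5). Let $n_u^\pm$ count those above $u$ at which $\det(-\nabla^2X)$ has sign $\pm$. Put

$$
J=\det\big(I_N-\nabla^2Z(0)/a\big),\qquad J^\pm=\max(\pm J,0).
$$

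By stationarity, $\nabla Z(s)$ is independent of $(Z(s),\nabla^2Z(s))$. The Kac–Rice formula (ibid., Theorems 6.2 and 6.4) therefore gives

$$
\begin{aligned}
\mathbb E[n_u^\pm]&=\int_{\mathbb R^N}a^N\phi_N(as)\,\mathbb E\big[J^\pm\mathbf 1\{Z(0)-a\|s\|^2/2>v\}\big]\,ds\\
&=\mathbb E\big[J^\pm\mathbf 1\{Z(0)-\|\xi\|^2/(2a)>v\}\big].
\end{aligned}\tag{14}
$$

This is continuous in $u$, so $u$ is almost surely not a critical value. Since $A_u$ is compact, Morse theory gives $\chi(A_u)=n_u^+-n_u^-$.

The covariances $\mathbb E[Z_{ij}Z_{kl}]$ of the second derivatives are symmetric in all four indices. This implies $\mathbb E\det(B-\nabla^2Z)=\det B$ for every fixed symmetric matrix $B$ (Cheng, 2016, Lemma 3.2 of the arXiv version). Also $\operatorname{Cov}(Z,\nabla^2Z)=-I_N$, so tilting by $e^{tZ(0)}$ shifts the Hessian by $-tI_N$. Hence

$$
\mathbb E\big[Je^{tZ(0)}\big]=e^{t^2/2}(1+t/a)^N. \tag{15}
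$$

Combining (14) and (15),

$$
\int te^{tv}\,\mathbb E[\chi(A_u)]\,dv=\mathbb E\big[Je^{tZ(0)}\big]\,\mathbb E\big[e^{-t\|\xi\|^2/(2a)}\big]=e^{t^2/2}(1+t/a)^{N/2}.
$$

Comparison with (3) proves the first claim.

For the second claim, (15) gives $\mathbb E[a^2J\,\mathbf 1\{Z(0)>x\}]=(a-\partial_x)^2\bar\Phi(x)$. So the interior critical points contribute the first line of (11).

Morse theory with boundary (Adler and Taylor, 2007, Chapter 9) adds the points of $\partial D$ above $u$ at which $\nabla X=\lambda\nu$ with $\lambda>0$. Each is counted with the sign of

$$
-\frac{d^2X}{d\ell^2}=a+\lambda k-e^T\nabla^2Z\,e,
$$

where $e$ is the unit tangent. The expectation of this quantity on the event $\{Z>x\}$ is $(a+\lambda k)\bar\Phi(x)+\phi(x)$. The Kac–Rice formula on $\partial D$ then gives the second line of (11). ∎

In the plane, $\chi(A_u)$ is at most the number of components of $A_u$, and each component contains a local maximum. So for $D=\mathbb R^2$, under Assumptions 2 and 3 and the condition $a(a+2v)\ge2$,

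$$
\mathbb P[M_u\ge1]\le P_2(v,a)\le\mathbb E[M_u].
$$

### 3.2 Sharp signal

For every smooth stationary noise, the bounds of Theorems 1 and 2 are attained to all orders in $1/a$.

**Theorem 4.** *Under Assumptions 2 and 3, let $\varepsilon(a)=\mathbb E[J^-]$. For all $a>0$ and $v\in\mathbb R$,*

$$
|U(v,a)-P_N(v,a)|\le\varepsilon(a),
$$

*and the two sides of (10) also differ by at most $\varepsilon(a)$. As $a\to\infty$,*

$$
\varepsilon(a)\le\exp\Big\{-\frac{a^2}{2\lambda_4}+o(a^2)\Big\},\qquad \lambda_4=\max_{\|e\|=1}\operatorname{Var}(e^T\nabla^2Z\,e).
$$

*For isotropic noise in 2D, with $\kappa^2=3/\lambda_4$,*

$$
\varepsilon(a)=\frac{2}{\sqrt3\,\kappa^2a^2}\,e^{-\kappa^2a^2/6}. \tag{16}
$$

*Proof.* The global maximum of $X$ is counted by $n^+_{-\infty}$. Therefore

$$
0\le n_u^+-\mathbf 1\{\sup X>u\}\le n_{-\infty}^+-1,\qquad 0\le n_u^-\le n_{-\infty}^- .
$$

By (14), and by (15) at $t=0$, both upper bounds have expectation $\varepsilon(a)$. Thus $P_N-U$ is the difference of two numbers in $[0,\varepsilon(a)]$.

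By (3), $\mathbb E[P_N(v+\chi_N^2/(2a),a)]=\bar\Phi(v)$. Averaging the first bound gives the claim about (10).

If $J<0$, the largest eigenvalue of $\nabla^2Z(0)$ exceeds $a$. By the Borell–TIS inequality, this event has probability at most $\exp\{-a^2/(2\lambda_4)+O(a)\}$. Every moment of $J$ is bounded for $a\ge1$, so Hölder's inequality gives the stated rate.

In the isotropic 2D case, write $a^2J=(a-T)^2-S$, where

$$
T=\frac{Z_{11}+Z_{22}}2,\qquad S=\frac{(Z_{11}-Z_{22})^2}4+Z_{12}^2 .
$$

These variables are independent, $T\sim N(0,2/\kappa^2)$, and $S$ is exponential with mean $2/\kappa^2$. Hence $a^2\varepsilon(a)=2\kappa^{-2}\,\mathbb E\,e^{-\kappa^2(a-T)^2/2}$, which gives (16). ∎

### 3.3 Necessity of a restriction

The next result shows that Theorem 1 needs some condition when $N\ge3$, and that the linear growth of $q_N$ is of the right order.

**Proposition 4.**

*(i) For each $N\ge3$ and all sufficiently small $a$, there is a $v$ with $P_N(v,a)<0$.*

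*(ii) For each $C<3/2$ and all sufficiently large even $N$, there is a pair $(v,a)$ with $a(a+2v)\ge CN$ and $P_N(v,a)<0$.*

*Proof.* (i) If $P_N(\cdot,a)\ge0$, then $\log\int e^{tv}P_N\,dv$ is convex in $t>0$. By (3), its second derivative is

$$
1+\frac1{t^2}-\frac{N}{2(a+t)^2}.
$$

This is negative at $t=1/2$ when $N\ge3$ and $a$ is small.

(ii) Let $N=2j$ and $a=\gamma\sqrt j$, with $\gamma\in(0,1)$ fixed. From (2), $-\partial_vP_{2j}=a^{-j}\mathrm{He}_j(a+v)\phi(v)$. So $P_{2j}(v,a)$ is a positive multiple of

$$
\int_{a+v}^\infty f_j(y)\,e^{-y^2/4+ay}\,dy,\qquad f_j(y)=\mathrm{He}_j(y)e^{-y^2/4}.
$$

By the Plancherel–Rotach asymptotics, there are constants $c_j>0$ such that $c_jf_j(2\sqrt j+j^{-1/6}x)$ converges locally uniformly to the Airy function $\mathrm{Ai}(x)$ (Anderson, Guionnet and Zeitouni, 2010, Lemma 3.7.2). These functions are uniformly bounded on $[-3,\infty)$, because $f_j$ is positive and decreasing beyond $\sqrt{4j+2}$.

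Choose $v$ so that $a+v=2\sqrt j-3j^{-1/6}$. In the variable $x\ge-3$, the weight $e^{-y^2/4+ay}$ decays at an exponential rate of at least $(1-\gamma+o(1))j^{1/3}$. After normalization it therefore concentrates at $x=-3$. Since $\mathrm{Ai}(-3)<0$, the integral is negative for large $j$.

Finally, $a(a+2v)/N\to\gamma(4-\gamma)/2$, which exceeds $C$ when $\gamma$ is close to 1. ∎

## 4 Discussion

### 4.1 Effect size

Zhao, Cheng and Schwartzman (2023) point out that the effect size in peak detection depends on both $\theta_0$ and $\eta$. They also show that the power tends to $\Phi(\theta_0-u)$ for sharp signals. For smooth stationary noise on the whole space, Theorem 4 gives the dependence on both parameters to all orders in $1/|\eta|$. The parameter $\kappa$ enters only through the exponentially small remainder.

The first correction is $P_N=\Phi(\theta_0+N/(2|\eta|)-u)+O(\eta^{-2})$, in agreement with the mean shift found by Green and Taylor (2025). It can be substantial. For isotropic noise on $\mathbb R^2$ with $\kappa=1$, $\eta=-4$ and $u=\theta_0$, Theorem 1 and (16) place the power between $0.594$ and $0.600$. The sharp-signal limit is $0.5$.

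### 4.2 Application to data

By monotonicity, Theorems 1 and 2 also bound $\sup_DX$ for any signal satisfying $\theta(s)\le\theta_0-a\|s-s_0\|^2/2$ on $D$. The location $s_0$ need not be known. Under Assumptions 1 and 2, for $0<p\le1/2$,

$$
\sup_DX-\frac{\chi_N^2}{2a}-\Phi^{-1}(1-p)
$$

is then a lower confidence bound for $\theta_0$ with coverage at least $1-p$. A nonrandomized alternative is $\sup_DX-v$, for any $v$ with $P_N(v,a)\le p$ and $a(a+2v)\ge q_N$. These guarantees hold in finite samples. They treat $a$ as known, and they are not conditional on detection.

In study design, both $\theta_0$ and $a$ grow like the square root of the sample size. Within their ranges, Theorems 1 and 3 can show that a proposed sample is too small for every admissible noise covariance. Showing that a sample is large enough requires a lower bound, such as $P_N-\varepsilon(a)$ on the whole space.

### 4.3 Limitations

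We do not claim that the constants $q_N$ are optimal. For large even $N$, the best constant lies between $(3/2-o(1))N$ and $2N$. In 2D the function $P_2$ is positive, and we do not know whether Theorem 1 needs any restriction there.

The constant mean, $a=0$, is not covered, so Theorem 3 does not show that the Euler characteristic formula for the type I error is conservative. Finally, (4) holds on every domain in every dimension, but it is a wave inequality in $N+1$ space variables. The fundamental solution of the wave equation is a positive measure only when $N+1\le3$, so a 3D version of Theorem 3 would need a further idea.
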